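# Recovering the Hidden Vertices and Estimating Induced Subgraph Counts from a Single Incomplete Network Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Fotakis, Pittas and Skoulakis, where each vertex of an unknown network is hidden with probability $p$, edges between hidden vertices are missing from the sample, and a few neighborhoods can be queried. We show that a single sample almost determines which vertices are hidden. In every network of sufficiently large polylogarithmic vertex connectivity, one sample and about $1/p$ queries recover the hidden set *exactly*, with no assumption of regularity or expansion. The same queries give multiplicative estimates of the number of induced copies of every fixed graph, as long as no pair of vertices lies in a sizable fraction of the copies. For arbitrary networks, we identify a parameter $\sigma$ such that $\widetilde O(\sigma)$ queries suffice, and $\widetilde\Omega(\sigma)$ are necessary in the worst case. The lower bound holds on networks where two samples need no queries at all. The upper bounds are information-theoretic: our algorithm takes exponential time.

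## 1 Introduction

Network data are often incomplete because some participants keep their connections private. The analyst usually does not know who these participants are, and so cannot tell a missing edge from a true non-edge. This matters most when counting *induced* subgraphs. Removing edges destroys some copies of a pattern, but it also creates false copies, which may far outnumber the true ones.

In this work, we show that one incomplete sample and few queries suffice to identify the hidden participants. Estimating induced subgraph counts then becomes simple.

**Relation to Previous Work and Motivation.** Fotakis, Pittas, and Skoulakis (2021) combined network completion (Hanneke and Xing 2009) with node probing (Soundarajan et al. 2016). With two samples and $O(1/(\epsilon^2\delta))$ queries, they estimate the number of edges within a factor $1\pm\epsilon$, and the number of $k$-cliques within $\epsilon$ times the number of $k$-vertex stars. They ask for guarantees with a single sample, which is usually all that is available.

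When the hidden set is disclosed, their model is classical neighborhood sampling, for which Klusowski and Wu (2018) gave motif estimators that rely on this disclosure. This raises a question that precedes the choice of any particular statistic: *how many queries does it take to learn the hidden set from one sample?* For minimum degree $d$, the direct approach of querying a dominating set of hidden vertices uses $O((n/d)\log n)$ queries, which is nearly linear in sparse networks.

**Network Samples and Neighborhood Queries: The Model.** The underlying network $G=(V,E)$ is an arbitrary unknown graph on $n$ vertices. Each vertex $v$ is independently *hidden* (label $x_v=1$) with known probability $p$, and *visible* (label $x_v=0$) otherwise. Let $H$ be the hidden set. The *sample* $Y$ is $G$ without the edges inside $H$. The algorithm sees $Y$ but not $H$, and may be randomized. A query to $v$ returns its neighborhood $N_G(v)$. An $(\epsilon,\delta)$-estimate has relative error at most $\epsilon$ with probability at least $1-\delta$.

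**Notation.** We fix $p\in(0,1)$, let constants depend on $p$, and assume that $n$ is large. We set $\ell=\lceil\ln n\rceil$ and $K=\ell^{90}$, without optimizing exponents. "Whp" means with probability $1-O(n^{-5})$. Connectivity always means vertex connectivity.

A *$j$-fragment* is a nonempty vertex set with fewer than $j$ neighbors outside itself. A *$j$-anchor set* is a vertex set that meets every $j$-fragment. It contains all vertices of degree less than $j$. In a $j$-connected graph, any $j$ vertices form one. We let $\sigma(G)$ be the minimum size of a $K$-anchor set. For example, $\sigma(G)\le Ks$ if $V$ is covered by $s$ subgraphs that are $K$-connected.

For a graph $F$, we let $t_F$ be the number of its induced copies in $G$, and $\Delta_F$ the largest number of them that share two vertices.

### Our Contributions: Results and Techniques

As a warm-up, we observe that some query is unavoidable. Suppose that $G$ was itself obtained from a clique by deleting the edges inside a random set $B$ distributed like $H$. Then $Y$ is symmetric in $B$ and $H$, and no algorithm can tell which of the two is the hidden set. Our first result says that in a well-connected network, a single query to a hidden vertex resolves every such ambiguity.

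**Theorem 1.** *There is an algorithm that, for every $K$-connected network, uses one sample and an expected number of $1/p+o(1)$ queries, and outputs $H$ with probability at least $1-1/n$.*

A query may show only polylogarithmically many labels, and the network may have nearly linear diameter and widely varying degrees. For general networks, we prove the following.

**Theorem 2.** *There is an algorithm that, given one sample of any network $G$, does the following with probability at least $1-1/n$. It makes at most $K\sigma(G)$ queries, including the whole set $D$ of vertices of degree less than $3\ell^{86}$, and outputs $H\setminus D$.*

The algorithm is not told $\sigma(G)$. The labels on $D$ are immaterial, since all edges at $D$ become known.

**Theorem 3.** *After either algorithm, and with no further queries, we can compute for every graph $F$ on $k\ge2$ vertices an estimate $\hat t_F$ such that, for all $\delta>0$,*

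$$\mathbb P\left[|\hat t_F-t_F|>\frac{k^2}{(1-p)^k}\sqrt{\frac{t_F\Delta_F}{\delta}}\right]\le\delta+\frac1n .$$

So the relative error is at most $\epsilon$ once $t_F\ge k^4(1-p)^{-2k}\Delta_F/(\epsilon^2\delta)$. The number of queries does not depend on $\epsilon$ or $F$, and the error does not involve stars or false copies.

Some condition on $t_F/\Delta_F$ is needed. With probability at least $p^2-2q/n$, one sample and $q$ queries see no difference between $K_n$ and $K_n$ minus a random edge. For $F=K_k$ minus an edge, the first network has $t_F=0$ and the second has $t_F=\Delta_F$.

The dependence on $\sigma$ is optimal up to polylogarithmic factors, even for counting alone. The *bull* is a triangle with pendant edges at two of its vertices.

**Theorem 4.** *Let $F$ be the bull, and let $n=s(2d+1)$ with $s\ge16/p$ and $d\ge K^2$. There is a family of $n$-vertex networks, each with $\sigma(G)\le Ks$ and $\Delta_F=O(t_F/d)$, on which:*

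1. *every one-sample algorithm that decides whether $t_F=0$, with error probability at most $(1-p)/5$, needs more than $ps/4$ queries;*
2. *two independent samples and no queries give an $(\epsilon,\delta)$-estimate of $t_F$, for any fixed $\epsilon,\delta>0$.*

Thus, for multiplicative estimation of induced counts, the single-sample question has a two-sided answer. Constantly many queries suffice in well-connected networks, while in general a second sample can save $n/\mathrm{polylog}\,n$ queries.

The main technical step is to extend known labels from an anchor set to the whole network. We keep a list of candidate hidden sets and repeatedly halve the logarithm of its size, using three ideas:

- A candidate that passes certain tests splits the network along a small separator. On one side its predictions are correct. On the other side they do not depend on the true labels at all.
- Connectivity lets us recognize the correct side from a small amount of advice about the separator. We try all possible advice.
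- Hiding a vertex lowers its degree, so the true labels are correlated with log-degrees. Predictions that ignore the labels can imitate this correlation only $O(\ell^2)$ times before they exhaust the variance of the log-degrees.

These results concern information, and we report no experiments. The estimators of Fotakis, Pittas, and Skoulakis (2021) are efficient and use few queries even when $\sigma$ is large, for instance when many degrees are small. Whether Theorem 1 can be achieved in polynomial time remains open.

### Other Related Work

Recovering $H$ means finding an independent set planted at random in an arbitrary graph. Agrimonti, Bressan, and d'Orsi (2025) study the complementary clique problem, in a model due to Feige. In our terms, they efficiently find some independent set of linear size when the minimum degree is $\Omega(n)$. They also exploit the correlation between degrees and the planted set. David and Feige (2016) and Buhai et al. (2025) give efficient algorithms for planted colorings under spectral assumptions. We know of no earlier exact recovery theorem under connectivity alone.

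Exposing the vertices in random layers follows Censor-Hillel, Ghaffari, and Kuhn (2014). Describing an independent set by a small part of it goes back to Kleitman and Winston (1982). Our potential argument is that of least-squares boosting (Friedman 2001). Lemma 5 is a variant of a theorem of Penev, Thomassé, and Trotignon (2016), and the weights in Theorem 3 are those of Klusowski and Wu (2018).

## 2 Recovering the Hidden Vertices from an Anchor Set

The following is the main result of this section.

**Theorem 5.** *Let $G$ have at most $n$ vertices, and let $Q$ be an $\ell^{42}$-anchor set fixed before the sample is drawn. Given $Y$, $Q$ and $H\cap Q$, we can compute $H$ with probability at least $1-n^{-2}$, without queries.*

We call the vertices of $Q$ *anchors*. We use the following theorem of Censor-Hillel et al. (2017). If each vertex of a $j$-connected $n$-vertex graph is kept independently with probability $\pi\ge C\sqrt{\log n/j}$, for a large enough constant $C$, then the kept vertices induce an $\Omega(j\pi^2)$-connected graph with probability at least $1-n^{-8}$.

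**Lemma 1.** *Let $Q$ be a $j$-anchor set of a graph with at most $n$ vertices. Keep each vertex independently with probability $\pi$, where $j\pi^2=\Omega(\ell^2)$. With probability $1-O(n^{-8})$, the kept anchors form an $\Omega(j\pi^2)$-anchor set of the kept graph.*

*Proof.* Pad the graph to $n$ vertices with isolated anchors. The case $Q=V$ is trivial. Otherwise $|Q|\ge j$, since $V\setminus Q$ is not a $j$-fragment, and making $Q$ a clique gives a $j$-connected graph.

With the stated probability, the kept part of this graph is $\Omega(j\pi^2)$-connected and has at least $j\pi/2$ anchors. So every nonempty set of kept non-anchors has $\Omega(j\pi^2)$ kept outside neighbors. The added edges do not touch such a set. ∎

**Batches.** We use the parameters

$$\theta=\frac{p(1-p)}4,\quad \gamma=p(1-p)(p-\theta),\quad L=\left\lceil\frac{9\ell^2}{\gamma^2}\right\rceil,\quad \eta=\ell^{-6},\quad\rho=\ell^{-20},\quad \tau=C_1\ell .$$

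The integer constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

The algorithm *opens* a fixed sequence of $O(\ell^5)$ disjoint batches of vertices. Each vertex independently joins at most one batch. It joins any given *large* batch with probability $\eta$, and any given *small* batch with probability $\rho$. These probabilities sum to less than $1/2$.

The *history* consists of the opened batches and their true labels. All other vertices are *fresh*. Given the history, the labels of fresh vertices are independent $p$-coins. Each fresh vertex joins the next batch independently, with a common probability in $[\eta,2\eta]$ or in $[\rho,2\rho]$.

By the Chernoff bound and Lemma 1, whp every small batch $S$ satisfies:

- **(R1)** Every non-anchor has at least $\ell^2$ neighbors in $S$ in the graph $G$, and the hidden fraction of them lies in $[p-\theta,p+\theta]$.
- **(R2)** The visible anchors in $S$ form an $\Omega(\ell^2)$-anchor set of $G[S\setminus H]$.

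Below, we assume these properties. Each lemma is applied conditionally on a history in which all earlier whp statements have held.

**Candidates.** A *phase* starts with an opened small batch $U$ and a list $\mathcal L$ of subsets of $U$, called *candidates*. We assume that $\mathcal L$ is determined by the history, contains $h=H\cap U$, and has size at most $e^\Lambda$, for a known $\Lambda\ge\ell$.

For a non-anchor $v$, write $N(v)=N_G(v)\cap U$ and $O(v)=N_Y(v)\cap U$. Thus $O(v)$ equals $N(v)$ if $v$ is visible, and $N(v)\setminus h$ if $v$ is hidden. A candidate $c$ predicts the label

$$c(v)=\mathbf 1[O(v)\cap c=\emptyset].$$

By (R1), $h(v)=x_v$ for all non-anchors, so it suffices to find $h$.

A phase also receives *advice* $\Gamma$, which is a set of vertices with claimed labels. Algorithm 1 describes the phase. Plausibility and Rules 1–3 are defined below.

---

**Algorithm 1** One Phase of Decoding.

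**Input:** The sample $Y$, the labeled anchors, $U$, $\mathcal L$, $\Lambda$ and advice $\Gamma$.
**Output:** A guess for the hidden part of a new small batch.

1. Let the *active set* $\mathcal A$ consist of all fresh non-anchors.
2. Perform $2\ell$ *epochs*. In each, reset $g(v)\leftarrow\ln\max(1,|O(v)|)$ for $v\in\mathcal A$, and repeat the following *step* $L$ times:
   - (a) Open a large batch, and let $R$ be its set of non-anchors.
   - (b) Choose a plausible $c\in\mathcal L$ minimizing $\sum_{v\in\mathcal A\cap R}(c(v)-p)g(v)$.
   - (c) Set $g(v)\leftarrow g(v)+\frac\gamma2(c(v)-p)$ for $v\in\mathcal A$.
   - (d) Open a small batch $S$, and remove $R\cup S$ from $\mathcal A$.
   - (e) Guess the label of each $v\in\mathcal A$ to which one of Rules 1–3 applies, and remove it from $\mathcal A$.
3. Open a small batch $U'$. Give each of its vertices its anchor label, or else its label in $\Gamma$, or else its guessed label.
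4. **Return** the vertices of $U'$ labeled hidden.

---

Ties are broken by a fixed order. If no candidate is plausible, the output is empty. For every $\Gamma$, the output depends only on edges of $Y$ among opened vertices and on labels of opened anchors. It is therefore determined by the history.

### Where a Candidate Is Correct

A set $O\subseteq U$ is *$c$-faulty* if $0<|O\cap c|<(p-\theta)|O|$. A candidate $c$ is *consistent* if no $O(v)$ with $v\in R$ is $c$-faulty, and no edge $uw$ of $Y[R]$ has $c(u)=c(w)=1$. By (R1), $h$ is consistent.

Let $\lambda=C_1\Lambda$. A consistent $c$ is *plausible* if, for every consistent $c'\in\mathcal L$:

- **(P1)** At most $\lambda$ vertices $v\in R$ are such that $c(v)=0$ and $O(v)\setminus c$ is $c'$-faulty.
- **(P2)** There are no more than $\lambda$ disjoint edges $uw$ of $Y[R]$ with $c(u)=c(w)=0$, $(O(u)\setminus c)\cap c'=\emptyset$ and $c'(w)=1$.

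Informally, if $c$ were the truth, then $c'$ should not owe its consistency to many lucky labels.

For the analysis, let $\mathcal F$ be the set of fresh non-anchors at the start of the step. A candidate $c$ partitions $\mathcal F$ into

$$B=\{v:N(v)\cap c=\emptyset\},\quad M=\{v:\emptyset\ne N(v)\cap c\subseteq h\},\quad W=\{v:N(v)\cap c\not\subseteq h\}.$$

This partition does not depend on fresh labels. On $M$ we have $c(v)=x_v$. Whatever the label of $v$, we have $c(v)=1$ on $B$ and $c(v)=0$ on $W$.

**Lemma 2 (Separator Lemma).** *Whp, $h$ is plausible and, for every plausible $c$, the edges of $G$ between $M$ and $B\cup W$ have a vertex cover of size at most $r=C_2\Lambda/\eta^2$.*

*Proof.* For the first claim, condition on the set $R$ and fix $c'$.

Consider the vertices $v\in R$ for which $N(v)\setminus h$ is $c'$-faulty. This set is independent of the labels, and includes all vertices counted in (P1) for $c=h$. If any of them is hidden, then $c'$ is inconsistent. So if there are more than $\lambda$ of them, $c'$ is consistent with probability at most $(1-p)^\lambda$.

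Next consider the edges $uw$ of $G[R]$ with $(N(u)\setminus h)\cap c'=\emptyset$ and $N(w)\cap c'=\emptyset$. This set is also independent of the labels, and includes all edges counted in (P2) for $c=h$. If such an edge has $u$ hidden and $w$ visible, then $c'$ is inconsistent. So if more than $\lambda$ of them are disjoint, $c'$ is consistent with probability at most $(1-p(1-p))^\lambda$. A union bound over $c'$ proves the first claim.

For the second claim, fix $c$ before $R$ is drawn, and suppose that there is no such cover. By Kőnig's theorem, there is a matching of more than $r$ edges $uw$ with $u\in M$ and $w\in B\cup W$. Call such an edge a *witness* if $u,w\in R$ and their labels are as prescribed in the following cases.

1. *$w\in B$.* We prescribe $u$ hidden and $w$ visible. Then $uw$ is in $Y$ and $c(u)=c(w)=1$, so $c$ is inconsistent.

2. *$w\in W$ and $N(u)\cap c\ne N(u)\cap h$.* We prescribe $u$ visible. If $c$ is consistent, then $|N(u)\cap c|\ge(p-\theta)|N(u)|$. By (R1),
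$$0<|(N(u)\setminus c)\cap h|\le2\theta|N(u)|<(p-\theta)(1-p-\theta)|N(u)|\le(p-\theta)|N(u)\setminus c|.$$
So $u$ is counted in (P1) with $c'=h$.

3. *$w\in W$ and $N(u)\cap c=N(u)\cap h$.* We prescribe $u$ visible and $w$ hidden. Then $uw$ is counted in (P2) with $c'=h$.

The matching edges are witnesses independently, each with probability at least $\eta^2p(1-p)$. By the Chernoff bound, there are more than $2\lambda$ witnesses, except with probability $e^{-\Lambda}n^{-5}$. In that case $c$ is not plausible. A union bound over $c$ completes the proof. ∎

### Recognizing the Correct Side

Let $c$ be the candidate chosen in the step, and let $X\subseteq\mathcal F$ be a cover from Lemma 2, fixed before $S$ is opened. The advice is *correct for the step* if $\Gamma\cap S=X\cap S$, with true labels.

The algorithm calls the vertices of $T=S\cap(Q\cup\Gamma)$ *beacons*, and has a label for each. Let $S^\circ=S\setminus T$.

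A *cell* is a component of the subgraph of $Y$ induced by $\{v\in S^\circ:c(v)=0\}$. Its *rim* consists of the vertices $w\in S^\circ$ with $c(w)=1$ that have a $Y$-neighbor in the cell. A cell is *accepted* if:

- no edge of $Y$ joins its rim to a hidden beacon, and
- $Y$ has a matching of $\tau$ edges between its rim and the beacons.

A vertex $v$ is labeled by the first of the following rules that applies. Neighbors here are neighbors in $Y$.

- **Rule 1.** If $v$ has at least $\tau$ neighbors that are visible beacons, guess that $v$ is visible exactly when it has a hidden beacon as a neighbor.
- **Rule 2.** Let $T'$ be the set of vertices of $S^\circ$ to which Rule 1 applies, labeled by that rule. If $v$ has at least $\tau$ neighbors labeled visible in $T'$, guess that $v$ is visible exactly when it has a neighbor labeled hidden in $T'$.
- **Rule 3.** If $v$ has a neighbor in an accepted cell, guess $c(v)$.

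**Lemma 3.** *If the advice is correct for the step, then whp every $v\in\mathcal F\setminus(R\cup S)$ satisfies the following.*

1. *Whether a rule applies to $v$ is determined by the history, including $S$.*
2. *If $v\notin X$, any guess for $v$ is correct.*
3. *If $v\in M\setminus X$, some rule applies to $v$.*

*Proof.* Condition on the set $S$, which determines $T$. Whp every vertex with at least $\tau$ $G$-neighbors in $T$ has a hidden one there, so Rule 1 is correct. Edges at visible vertices are never missing, so $T'$ is determined by the labels on $T$. The labels on $T'$ are therefore still independent $p$-coins, and the same argument shows that Rule 2 is correct.

Since $S^\circ\subseteq\mathcal F\setminus X$, a cell and its rim lie either both in $M$, or in $W$ and $B$ respectively.

*Cells in $W$ are rejected.* Condition on the labels in $W\cap S^\circ$, which determine these cells. For such a cell $C$, let $B_C$ be the set of its $G$-neighbors in $B\cap S^\circ$. This set contains the rim.

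If $G$ has no matching of size $\tau$ between $T$ and $B_C$, then $C$ is rejected. Otherwise, fix one. Except with probability $(1-p(1-p))^\tau$, one of its edges joins a hidden beacon to a visible $w\in B_C$. Then $w$ is in the rim and the edge is in $Y$, so $C$ is rejected. We take a union bound over the cells.

*Rejected cells in $M$ lie in $T'$.* A cell $C\subseteq M$ consists of visible vertices, and its rim of hidden vertices. So the first acceptance condition holds.

Let $m=\lceil4\tau/p\rceil$. We claim that whp every such cell with a matching of size $2m+1$ to the visible beacons is accepted. Condition on the labels of $T$ and on some $v_0\in M\cap S^\circ$ being visible. Explore its cell by revealing, one at a time, the labels of vertices of $S^\circ$ adjacent to an already explored visible vertex. *Before* revealing the label of $w$, pair $w$ with an unpaired visible beacon adjacent to it, if there is one.

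The explored vertices are exactly the cell and its rim. The pairs form a maximal matching between the explored vertices other than $v_0$ and the visible beacons. So if the cell has the stated matching, there are at least $m$ pairs.

The labels of successive paired vertices are independent $p$-coins. The probability that there are at least $m$ pairs, with fewer than $\tau$ hidden vertices among the first $m$, is at most $e^{-\tau}$. Hidden paired vertices lie in the rim, and their pairs are edges of $Y$. A union bound over $v_0$ proves the claim.

Now let $C\subseteq M$ be rejected. By the claim and Kőnig's theorem, its edges to visible beacons have a cover $J$ of size at most $2m$. In $G[S\setminus H]$, all outside neighbors of $C\setminus J$ lie in $J$. As $C$ contains no anchor and $m=O(\ell)$, (R2) forces $C\subseteq J$.

By (R1), each vertex of $C$ has $\Omega(\ell^2)$ visible neighbors in $S$. At most $2m$ of them are in $C$, and the rest are beacons. Hence $C\subseteq T'$.

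*The three statements.* Accepted cells lie in $M$, so they are visible. The applicability of every rule thus depends only on edges to visible vertices of $S$, which gives (1). If $v\notin X$ has a neighbor in an accepted cell, then $v\in M$, which gives (2).

Finally, a vertex $v\in M\setminus X$ has at least $2\tau$ visible neighbors in $S$. Each is a beacon or lies in a cell in $M$, and so belongs to $T$, to $T'$, or to an accepted cell. This gives (3). ∎

### Shrinking the Active Set

Call a vertex *spoiled* once it has belonged to the cover $X$ of some step of the phase. There are at most $2\ell Lr=O(\ell^3\Lambda/\eta^2)$ spoiled vertices.

**Lemma 4.** *If the advice is correct for every step, then whp at most $a=C_3\ell^5\Lambda/\eta^2$ vertices are active at the end of the phase.*

*Proof.* By Lemma 3(1), $\mathcal A$ is determined by the history. Given the history, $g(v)$ and $c(v)$ are functions of $x_v$ alone. Write them as $g(v,x)$ and $c(v,x)$. With $x$ a $p$-coin, define

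$$\Phi=\sum_{v\in\mathcal A}\mathbb E_x[g(v,x)^2],\qquad \psi(c)=\sum_{v\in\mathcal A}\mathbb E_x[(c(v,x)-p)g(v,x)].$$

We always have $|g|\le\ell+\gamma L/2=O(\ell^2)$. Moreover, at the start of each step, every unspoiled active vertex satisfies

$$g(v,0)-g(v,1)\ge p-\theta. \tag{1}$$

At the start of an epoch, this follows from (R1). An unspoiled vertex that remains active after a step lies in $B\cup W$, by Lemma 3(3). So the update changes both of its values equally and preserves (1).

Since $h(v,x)=x$, inequality (1) and the bound on spoiled vertices give

$$\psi(h)=p(1-p)\sum_{v\in\mathcal A}(g(v,1)-g(v,0))\le-\gamma|\mathcal A|+O(\ell^5\Lambda/\eta^2).$$

For each candidate, the sum in line 2(b) has mean $\eta'\psi(c)$, where $\eta'\ge\eta$ is the probability of joining $R$. By Hoeffding's inequality and a union bound, whp all these sums are within $O(\ell^2\sqrt{|\mathcal A|\Lambda})$ of their means. As $h$ is plausible, whenever $|\mathcal A|\ge a$ the chosen candidate satisfies

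$$\psi(c)\le\psi(h)+O\big(\ell^2\sqrt{|\mathcal A|\Lambda}/\eta\big)\le-\gamma|\mathcal A|/2.$$

Line 2(c) then changes $\Phi$ by at most $\gamma\psi(c)+\gamma^2|\mathcal A|/4\le-\gamma^2|\mathcal A|/4$. Removing active vertices cannot increase $\Phi$.

An epoch that starts with $a_0$ active vertices starts with $\Phi\le\ell^2a_0$. If it ended with more than $\max(a,a_0/2)$ active vertices, then $\Phi$ would fall by at least $L\gamma^2a_0/8>\ell^2a_0$, which is impossible. The lemma follows, since there are $2\ell$ epochs and $2^{2\ell}>n$. ∎

*Proof of Theorem 5.* Define the *true advice* of a phase batch by batch. It contains $X\cap S$ in each step, and finally the spoiled or active vertices of $U'$, all with true labels. We stop adding to it if a whp statement fails. By Lemma 3(2), Algorithm 1 with the true advice whp returns exactly $H\cap U'$.

Each of these sets is the intersection of a small batch with a set determined by the preceding history. So the expected size of the true advice is at most

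$$2\rho(4\ell Lr+a)=O(\rho\ell^5\Lambda/\eta^2)=O(\Lambda/\ell^3). \tag{2}$$

A *run* opens a small batch $U$, lets $\mathcal L$ contain all its subsets, and sets $b=n$. While $b\ge1$, it does the following.

- Execute Algorithm 1 with $\Lambda=2\ell b$ for *every* advice of size at most $b/2$, always on the same batches.
- Replace $U$ by $U'$, $\mathcal L$ by the set of outputs, and $b$ by $b/2$.

There are at most $(2n+1)^{\lfloor b\rfloor}\le e^{2\ell b}$ labeled sets of size at most $b$, so the bound on $|\mathcal L|$ is maintained. The new list is determined by the history. After at most $2\ell$ phases, only the empty advice has been allowed, and the list has a single member $c$. The run outputs the labels $c(v)$ for all non-anchors.

Apart from failures of whp statements, the truth leaves the list only if the true advice has size more than $b/2$. By (2) and Markov's inequality, this has probability $O(\ell^{-2})$ per phase. It thus has probability $O(1/\ell)$ per run, conditionally on earlier runs.

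We perform $\ell$ runs on successive batches and return the most frequent output. The advice is too large in at least half of the runs with probability at most $2^\ell\,O(1/\ell)^{\ell/2}\le n^{-3}$. All other failures have total probability $O(\ell^5n^{-5})$. ∎

## 3 Finding Anchors with Neighborhood Queries

Whp every vertex of degree at least $\ell^2$ has a hidden neighbor. A query to such a vertex reveals its label, since it is hidden exactly when one of its edges is missing from $Y$.

*Proof of Theorem 1.* Query vertices in a fixed order until one of them, $z$, has a missing edge. Give up after $\ell^2$ queries. Whp $z$ exists and is the first hidden vertex in the order, so the expected number of queries is $1/p+o(1)$.

Let $V'$ consist of the vertices after the first hidden one. Given its position, the labels on $V'$ are independent $p$-coins. The graph $G[V']$ is $(K-\ell^2)$-connected, so $Q=N_G(z)\cap V'$ is an $\ell^{42}$-anchor set of it. A vertex $w\in Q$ is hidden exactly when $zw$ is missing from $Y$. Apply Theorem 5 to $G[V']$. ∎

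In a general network, we must choose anchors using the sample, while keeping them independent of the labels to be decoded. We use one half of the vertices to locate well-connected pieces, and place the anchors in the other half. Let $\mu=\ell^{43}$.

**Lemma 5.** *Let $C$ be a $\mu$-fragment whose vertices have degree at least $3\mu^2$. There are sets $I\subseteq C$ and $A\supseteq I$ such that $|I|>\mu^2$, $I$ has at most $2\mu^2$ outside neighbors, and $A$ induces a $\mu$-connected graph.*

*Proof.* Let $w(I)=\sum_{v\notin I}\min(\mu,d_I(v))$, where $d_I(v)$ is the number of neighbors of $v$ in $I$. Then $w(C)<\mu^2$. Take a minimal nonempty $I\subseteq C$ with $w(I)\le2\mu^2$. It has at most $2\mu^2$ outside neighbors, so the degree bound gives $|I|>\mu^2$.

Let $A=I\cup\{v:d_I(v)\ge\mu\}$. Suppose that deleting a set $J$ of fewer than $\mu$ vertices splits $A$ into nonempty parts $A_1,A_2$ with no edge between them. Both sets $I_i=I\cap A_i$ are nonempty, because each vertex of $A\setminus I$ has a neighbor in $I\setminus J$.

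A vertex outside $J$ contributes no more to $w(I_1)+w(I_2)$ than to $w(I)$. Hence $w(I_1)+w(I_2)\le w(I)+2\mu|J|<4\mu^2$, which contradicts minimality. ∎

*Proof of Theorem 2.* The algorithm is as follows.

1. Query all vertices of degree less than $3\mu^2$ in $Y$. This determines $D$ and its set $P$ of outside neighbors. Query $P$, and let $G'=G-D$.
2. Assign each vertex of $G'$ independently and uniformly to $V_0$ or $V_1$.
3. Find a smallest $Q_0\subseteq V_0\setminus P$ such that $Q_0\cup(P\cap V_0)$ is a $3\mu^2$-anchor set of $Y[V_0]$.
4. Query each $q\in Q_0$, and then the set $Z_q$ of its first $3\mu^2$ neighbors in a fixed order.
5. Apply Theorem 5 to $G[V_1]$ with $Q=V_1\cap(P\cup\bigcup_{q\in Q_0}Z_q)$.
6. Label $v\in V_0\setminus P$ visible exactly when it has a $Y$-neighbor in $H\cap V_1$.

The sets $D$ and $P$ depend only on $G$. Vertices of $G'$ outside $P$ have the same neighbors in $G'$ as in $G$.

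*Number of queries.* Let $Q^*$ be a minimum $K$-anchor set of $G$. Whp every vertex of degree less than $3\mu^2$ in $Y$ has degree less than $K$ in $G$, and so lies in $Q^*$. Also $|P|\le3\mu^2\sigma(G)$.

The set $Q'=(Q^*\setminus D)\cup P$ is a $K$-anchor set of $G'$. By Lemma 1, whp it meets every $3\mu^2$-fragment of $G[V_0\setminus H]$. Moreover, whp each vertex of $G'$ outside $Q'$ has more than $3\mu^2$ visible neighbors in $V_0$.

A $3\mu^2$-fragment of $Y[V_0]$ avoiding $Q'$ would therefore contain a visible vertex. Its visible part would be a $3\mu^2$-fragment of $G[V_0\setminus H]$ avoiding $Q'$, which is impossible. Thus $|Q_0|\le\sigma(G)$, and there are at most $(6\mu^2+2)\sigma(G)\le K\sigma(G)$ queries.

*Correctness.* Apply Lemma 5 to every $\mu$-fragment of $G'$ that avoids $P$. Retain at most $n$ of the resulting pairs $(I,A)$, preserving the union of the sets $I$. This union, together with $P$, is a $\mu$-anchor set of $G'$.

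For each retained pair and each $q\in I$, the set $Z_q\cap A$ has at least $\mu^2$ vertices, so it is a $\mu$-anchor set of $G[A]$. These $O(n^2)$ anchor sets depend only on $G$. By Lemma 1, whp each remains an $\ell^{42}$-anchor set when its graph is restricted to $V_1$.

Whp each retained $I$ meets $V_0$. Then $I\cap V_0$ is a $3\mu^2$-fragment of $Y[V_0]$ avoiding $P$, so it contains some $q\in Q_0$.

Now let $C$ be an $\ell^{42}$-fragment of $G[V_1]$ avoiding $P$. It meets some retained $I$. Then $C\cap A$ is an $\ell^{42}$-fragment of $G[A\cap V_1]$, so it meets $Z_q$ for $q\in I\cap Q_0$. Hence $Q$ is an $\ell^{42}$-anchor set of $G[V_1]$.

The set $Q$ is determined by the split and the labels on $V_0$, and its labels are revealed by the queries. So Theorem 5 applies conditionally and recovers $H\cap V_1$. Finally, whp every vertex of $V_0\setminus P$ has a hidden $G$-neighbor in $V_1$, so line 6 is correct. ∎

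## 4 Estimating the Number of Induced Subgraphs

*Proof of Theorem 3.* In the setting of Theorem 2, first give the vertices of $D$ new independent $p$-coins as labels. In both settings, if recovery succeeds, we know the graph induced by $G$ on every $k$-set with at most one vertex labeled hidden.

Following Klusowski and Wu (2018), give a $k$-set $C$ the weight

$$\xi_C=\begin{cases}(1-kp)/(1-p)^k&\text{if no vertex of }C\text{ is labeled hidden},\\ 1/(1-p)^{k-1}&\text{if exactly one is},\\ 0&\text{otherwise}.\end{cases}$$

Let $\hat t_F$ be the sum of these weights over the induced copies of $F$. We can compute it with probability at least $1-1/n$.

For $v\in C$, we have $\mathbb E[\xi_C\mid x_v=1]=1$ and

$$\mathbb E[\xi_C\mid x_v=0]=\frac{1-kp}{1-p}+\frac{(k-1)p}{1-p}=1.$$

So $\hat t_F$ is unbiased, and copies sharing at most one vertex have uncorrelated weights. At most $\binom k2t_F\Delta_F$ ordered pairs of copies share two or more vertices, and $|\xi_C|\le k(1-p)^{-k}$. Hence $\mathrm{Var}[\hat t_F]\le k^4(1-p)^{-2k}t_F\Delta_F$. Chebyshev's inequality completes the proof. ∎

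*Proof of Theorem 4.* The network has $s$ components. Component $i$ starts as $K_{d,d}$ together with a vertex $z_i$ adjacent to all of it. We choose a set $B_i$ containing each vertex of $K_{d,d}$ independently with probability $p$, and possibly $z_i$. We then delete the edges inside $B_i$.

Under distribution $\mathcal D_0$, no $z_i$ belongs to $B_i$. Under $\mathcal D_i$, only $z_i$ does.

The family consists of the outcomes in which every $B_i$ has between $pd/2$ and $(1+p)d/2$ vertices on each side. This holds whp. Each component is then $K$-connected: the two sides outside $B_i$ form a $K$-connected complete bipartite graph, in which every other vertex has at least $K$ neighbors. So $\sigma(G)\le Ks$.

If $z_i\notin B_i$, every triangle of component $i$ contains $z_i$, which is adjacent to the whole component. The bull has a triangle and no vertex adjacent to all others, so the component has no induced bull.

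If $z_i\in B_i$, choose from each side one vertex in $B_i$ and one outside it. Together with $z_i$, they induce a bull. Hence $t_F=\Omega(d^4)$, while $\Delta_F=O(d^3)$.

*One sample.* Suppose that an algorithm makes at most $q\le ps/4$ queries and errs with probability at most $(1-p)/5$. Let $\mathcal E$ be the event that it answers $t_F=0$. Write $\mathbb P_i$ for probability under $\mathcal D_i$. Then $\mathbb P_0[\mathcal E]\ge4/5-o(1)$.

Exchange $B_i$ with the hidden set of component $i$. This is a probability-preserving bijection from $\mathcal D_0$ conditioned on $z_i$ hidden to $\mathcal D_i$ conditioned on $z_i$ visible. It changes neither $Y$ nor any other component. Therefore

$$\mathbb P_i[\mathcal E]\ge\frac{1-p}{p}\,\mathbb P_0[\mathcal E,\ z_i\in H,\ \text{component }i\text{ is not queried}].$$

Let $Z\sim\mathrm{Bin}(s,p)$ be the number of hidden $z_i$. Since $\mathbb E|Z-ps|\le\sqrt{ps}\le ps/4$, we obtain

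$$\frac1s\sum_{i=1}^s\mathbb P_i[\mathcal E]\ge\frac{1-p}{ps}\big(\mathbb E_0[Z\mathbf 1_{\mathcal E}]-q\big)\ge(1-p)\left(\frac3{10}-o(1)\right).$$

This contradicts the assumed error probability.

*Two samples.* Whp every vertex has a neighbor that is hidden in the first sample and visible in the second. So a vertex is hidden in the first sample exactly when one of its edges appears only in the second. This gives all labels of the first sample without queries. The estimator of Theorem 3 returns $0$ if $t_F=0$. Otherwise, it has relative error $O(1/\sqrt{d\delta})$ with probability at least $1-\delta$. ∎
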